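# The Price of Escaping the Miner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

An open mining pool pays its members for effort, so a rival can profit by joining it and discarding the blocks it finds. We determine what it costs to deter this attack without changing the blockchain.

We describe a pool by its fee $f$, the bond $d$ it asks of a member (in block rewards), and the variance $v$ of a member's pay relative to solo mining. These terms must hold even while other members attack. We work in a black-box task model following Eyal, with a trusted manager, verified effort and no selfish mining, in the limit of many small members and short steps. For small $f,d,v$, the largest attacker that can be deterred has a
$$\Theta\big(f+\sqrt d+\sqrt[3]{v}\,\big)$$
fraction of the network's power. The impossibility holds for every protocol in the model. Our bounds agree to first order in $f$ and $d$, and up to a factor of two in $v$.

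The matching pool holds each new block briefly and reissues the winning task to random members. Against an attacker of size $\alpha$, it needs either a bond of about $\alpha^2/4$ or a variance of order $\alpha^3$. A fee-free pool that never reissues tasks needs variance $\alpha^2$, whatever its bond.

## I. Introduction

Bitcoin [2] pays for full proofs of work, which a small miner finds very rarely. Miners therefore join pools, which measure effort by easier partial proofs and divide their revenue accordingly. A member that submits partial proofs and discards full ones is paid for nothing [3].

Eyal [1] showed that this makes peace between open pools unstable. A pool gains by infiltrating its rivals, and when two minority pools infiltrate each other, both lose. He called this the miner's dilemma and suggested that it might drive miners into small closed pools.

Whether it must do so depends on how well an open pool can defend itself. Some defenses alter the proof of work, which requires the whole network to agree [3], [13]. A pool acting alone can pay a bonus to the finder of each block [9]. A bonus of $\alpha$ deters an attacker with an $\alpha$ fraction of the network's power [11], but it leaves each member with an $\alpha^2$ fraction of the variance of solo mining. A pool can also test members on tasks with known solutions [3], but such tests have been regarded as easy to recognize or too expensive [13]. Kwon et al. [6] listed a cheap and effective countermeasure as an open problem.

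We optimize over all the protocols a pool might run. After some background in Section II, Section III defines the *tolerance* $\alpha^*(f,d,v)$. This is the size of the largest attacker that some pool with fee $f$, bond $d$ and relative variance $v$ can deter. Let
$$A(f,d,v)=f+\inf_{x>0}\Big(x+\frac dx+\sqrt{\frac vx}\Big).$$

**Theorem 1.** *In the model and small-miner limit of Section III,*
$$\alpha^*(f,d,v)\le A(f,d,v).$$
*If $a=A(f,d,v/2)$ is at most $3/7$, then also*
$$\alpha^*(f,d,v)\ge a-a^2/4 .$$

The two bounds are close, since $A(f,d,v)\le 2^{1/3}a$. Moreover, $A$ lies between the maximum and the sum of $f$, $2\sqrt d$ and $3(v/4)^{1/3}$. To first order in $\alpha$, a pool that relies on just one of the three terms needs a fee of $\alpha$, a bond of $\alpha^2/4$, or a variance between $\frac4{27}\alpha^3$ and $\frac8{27}\alpha^3$.

Section IV treats pools that never issue the same task twice. This class contains every rule for dividing rewards among ordinary miners. Its tolerance is at most $f+\sqrt v$, and bonds do not help.

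Section V treats arbitrary pools. The attacker hides each full proof the first time one of its miners sees it, and reports it whenever it appears again. At most one of its miners lies about any one solution, which limits what any protocol can take from it.

Sections VI and VII construct a pool that nearly reaches this limit. Its test is a block that it has just found and not yet published. Such a block needs no extra mining to obtain, and its task looks like any other. An attacker with a fraction $x$ of the pool then fails about $1/x$ tests for each real block that it discards. Section VIII returns to the game between pools.

Our contributions, all within the model of Section III, are:

1. A single attack that bounds the tolerance of every pool protocol.
2. A pool protocol that needs no change to the blockchain and nearly matches this bound against adaptive attackers with many identities.
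3. A separation between reward rules and audits: variance $\alpha^2$ against $\Theta(\alpha^3)$.
4. A proof that no-pool-attacks becomes an equilibrium, up to a vanishing overhead, for any number of pools of size at most $\alpha\le1/2$.
5. A variant with no fee and no bond whose relative variance vanishes as long as nobody attacks.

We discuss practical limits in Section IX, review earlier work in Section X, and conclude in Section XI.

## II. Preliminaries: Pools and Block Withholding

A pool manager hands out *tasks*, each consisting of a block header and a range of nonces. A miner scans the range and returns the partial and full proofs that it finds. The header commits to the pool's address, so the miner cannot claim a block for itself. It also commits to the previous block, so an old task is both useless and recognizable.

Withholding pays because the network adjusts its difficulty to keep the total reward constant. A discarded block is in effect redistributed to all miners, and an attacker of size $\alpha$ recovers $\alpha$ of it. If the attacker holds a fraction $x$ of the victim pool, it loses only its share $x$ of that block. A defense must make up the difference $\alpha-x$.

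A miner that is expected to find many blocks can be caught statistically. The hard case, as Eyal observed, is an attacker that splits into members so small that none is expected to find a block. We study that case.

## III. Model

### A. Tasks and Machines

We adapt the task model of [1]. The network has $m$ identical machines and runs for $L$ steps. A machine can evaluate one task per step.

The results of distinct tasks are independent and identically distributed. A task is *winning* with probability $p$. Evaluating it returns its partial proofs and, if it is winning, a full proof. The partial proofs are independent of whether it wins. Evaluating it again gives the same result. Proofs can be checked for free, but information about a task's result originates only from evaluating it.

A task names its owner and carries a label of the owner's choice. We ignore collisions and guessing of random labels. Only the owner can publish the resulting block, which pays $1$. Outstanding tasks expire whenever a block is published. Messages are private and instantaneous.

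We exclude selfish mining [19]: outside the pools under study, a block is published at once or never. We write $\lambda=pL$ for the expected number of blocks that one machine finds.

### B. Pools and Coalitions

A pool has a manager and $n$ *seats*, each occupied by one machine. A *pool protocol* consists of programs for the manager and the seats. The programs may be randomized, choose tasks adaptively, exchange arbitrary messages and use any cryptography. They evaluate only the pool's tasks, and nobody else evaluates those tasks. Any machines that the manager owns count as seats.

The manager follows its program and need not balance its budget. Let $X_i$ be the total net payment to seat $i$, including any deferred pay.

An attacker controls a *coalition* $S$ of $xn$ seats. It sees all that they see and chooses their messages adaptively. The remaining seats $H$ are honest. As in [1], a seat performs the work that it signs up for, since partial proofs verify this. The coalition is free to decide what to report.

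### C. The Terms of a Pool

**Definition 1 (Terms).** A protocol offers *terms* $(f,d,v)$ if the following hold.

- A seat's program never pays in more than $d$ in total, whatever inputs it receives. Thus $X_i\ge-d$ for any seat that runs it.
- For every coalition with $x\le1/2$ and every strategy, each honest seat $i$ has
$$\mathbb E X_i\ge(1-f)(1-x)\lambda,\qquad \operatorname{Var}X_i\le v\lambda .$$

The factor $1-x$ allows the loss that sabotage causes in an ordinary proportional pool. For scale, solo mining has $v\approx1$, and a closed pool of $k$ equal members has $v\approx1/k$.

### D. The Attacker's Gain

Let $P_S=\sum_{i\in S}\mathbb EX_i$, and let $B$ be the expected number of blocks that the pool publishes. The *work* $W_T$ of a set $T$ of seats is $p$ times the expected number of distinct tasks that it evaluates for the pool.

Suppose that the attacker owns $\alpha m$ machines and that all work outside the pool is solo mining. Apart from forks and repeated tasks, it collects $\alpha m\lambda-W_S+P_S$ out of $m\lambda-(W_S+W_H-B)$ blocks. Its share exceeds $\alpha$ exactly when the *gain*
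$$\Gamma_\alpha=P_S-(1-\alpha)W_S+\alpha(W_H-B)\tag{1}$$
is positive.

The *small-miner limit* is any fixed sequence of systems with
$$n\to\infty,\qquad L\to\infty,\qquad \lambda\to0,\qquad mp\to0 .$$
The last condition says that a step is short compared with the time between blocks.

**Definition 2 (Tolerance).** A size $\alpha\le1/2$ is *tolerable* on terms $(f,d,v)$ if there are protocols with terms $(f+o(1),d,v+o(1))$ for which $\Gamma_\alpha\le o(n\lambda)$, uniformly over all coalitions of at most $\alpha m$ seats and all strategies. The tolerance $\alpha^*(f,d,v)$ is the supremum of the tolerable sizes.

## IV. Passive Pools

Call a protocol *passive* if its programs never evaluate a task twice, on the same seat or on different seats. Proportional pay, pay-per-share, finder's bonuses and statistical tests of luck are all passive.

**Proposition 2.** *In a passive pool with terms $(f,d,v)$ and $\lambda<1$, every coalition with $0<x\le1/2$ can achieve*
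$$\Gamma_\alpha\ge xn\lambda\Big(\alpha-f-x-\sqrt{\tfrac{v}{1-\lambda}}\Big).$$
*Hence passive pools tolerate no size above $f+\sqrt v$, whatever the bond.*

*Proof.* The coalition runs the prescribed programs and deletes all full proofs from their inputs. Since no task is repeated, we may give each seat $L$ independent coins of bias $p$ that decide whether its tasks win.

Fix $i\in S$, and let $T$ be the event that all of its coins are tails. Then $\Pr[T]\ge1-\lambda$. The payments under attack by $S$ are distributed as the payments under attack by $S\setminus\{i\}$, conditioned on $T$. In the latter execution seat $i$ is honest, so Cauchy–Schwarz gives
$$\mathbb E[X_i\mid T]\ge\mathbb EX_i-\sqrt{\operatorname{Var}X_i\cdot\frac{1-\Pr[T]}{\Pr[T]}}\ge\lambda\Big(1-f-x-\sqrt{\tfrac v{1-\lambda}}\Big).$$
Sum over $i\in S$, and use $B\le W_H$ and $W_S\le xn\lambda$ in (1). For the last claim, take $x$ small and fixed. ∎

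## V. Arbitrary Pools

### A. The First-Sight Attack

A pool that repeats tasks can catch a coalition that hides every full proof. We therefore use a more careful attack.

Order the evaluations by step, and within a step by seat number. The coalition runs the prescribed programs with one change. Its *first* evaluation of each task is *masked*: the seat's program receives only the partial proofs. Every later evaluation of that task, by any coalition seat, gives the program the true result.

The attack uses no knowledge of the protocol.

### B. Analysis

**Theorem 3.** *Let $\alpha\le1/2$. In any pool with terms $(f,d,v)$, the first-sight attack by any coalition with $0<x\le1/2$ achieves*
$$\Gamma_\alpha\ge xn\lambda\Big(\alpha-f-x-\frac{d+\lambda}{x}-\sqrt{\frac vx}\Big).$$

*Proof.* Let $s=xn$. For $i\in S$, let $E_i$ be the event that seat $i$ masks a winning task, and let $e_i=\Pr[E_i]$.

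*Few seats ever lie.* The pool evaluates at most $nL$ distinct tasks. When a task is first evaluated, it wins with probability $p$ independently of the past. Each task is masked at most once. Therefore
$$\sum_{i\in S}e_i\le n\lambda=\frac{s\lambda}{x}.\tag{2}$$

*The coalition is paid almost in full.* Fix $i\in S$. Run the attack by $S$ and the attack by $S\setminus\{i\}$ with the same task results and the same random choices. Let $X_i$ and $X_i'$ be the payments to seat $i$ in the two executions.

The two masking rules differ only on tasks that seat $i$ is the first in $S$ to evaluate. Outside $E_i$, all these tasks are losing, and masking a losing task changes nothing. By induction on the evaluations, the two executions coincide outside $E_i$. Hence
$$X_i\ge X_i'\,(1-\mathbf 1_{E_i})-d\,\mathbf 1_{E_i}.$$
Seat $i$ is honest in the second execution, so Definition 1 applies to $X_i'$. We obtain
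$$\begin{aligned}
\mathbb EX_i&\ge(1-e_i)\,\mathbb EX_i'-\operatorname{Cov}(X_i',\mathbf 1_{E_i})-de_i\\
&\ge(1-f-x)\lambda-(d+\lambda)e_i-\sqrt{v\lambda e_i}.
\end{aligned}$$
Summing over $i$, and using (2) and the concavity of the square root,
$$P_S\ge s\lambda\Big(1-f-x-\frac{d+\lambda}x-\sqrt{\frac vx}\Big).\tag{3}$$

*The coalition contributes only through repeated tasks.* A task can yield a published block only after an unmasked evaluation. Before its first unmasked evaluation, no program has received anything that depends on whether it wins. So $B$ is at most $p$ times the expected number of tasks that have an unmasked evaluation.

Each such task is evaluated by an honest seat, or at least twice by the coalition. The coalition makes at most $sL$ evaluations. With $r=s\lambda-W_S\ge0$, it follows that $B\le W_H+r$. Since $\alpha\le1/2$,
$$\Gamma_\alpha\ge P_S-(1-\alpha)(s\lambda-r)-\alpha r\ge P_S-(1-\alpha)s\lambda .$$
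Substituting (3) completes the proof. ∎

This gives the first half of Theorem 1. If $A(f,d,v)<\alpha\le1/2$, some fixed $x<\alpha$ satisfies $f+x+d/x+\sqrt{v/x}<\alpha$. A coalition of $\lfloor xn\rfloor\le\alpha m$ seats then gains $\Omega(n\lambda)$, so $\alpha$ is not tolerable.

## VI. The Auditing Pool

### A. The Protocol

The protocol has a fee $f$, a bond $d$, integers $R,q\ge1$, and prizes $b_1,\dots,b_R\ge0$. Define
$$Q=q\sum_{k=1}^Rb_k,\qquad V=q\sum_{k=1}^Rb_k^2,$$
and assume $f+Q\le1$.

A *period* begins at the first step and after every published block, whoever publishes it. At its start the manager fixes a *roster* of the seats that have posted a bond and sign up for the period. Honest seats always sign up. The coalition may choose a different set of its seats in each period. It may also replace a lost bond and return.

An honest seat evaluates its task and reports the result. A proof counts only if it is for the seat's current task and arrives in the current step. Algorithm 1 describes the manager.

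> **Algorithm 1: Auditing pool, one period.** Steps are numbered from the start of the period.
>
> 1. **Search.** In each step, give every roster seat a fresh task with an independent random label. Continue until a step $t$ in which a full proof is reported. The lowest-numbered seat that reports one is the *finder*. Keep its task.
> 2. **Draw.** For each stage $k=1,\dots,R$, secretly make $q$ draws from the roster. All draws are uniform and independent.
> 3. **Audit.** In step $t+k$, give the kept task to the seats drawn for stage $k$. Give all other seats fresh tasks, and ignore their full proofs. A draw *passes* if its seat reports the full proof. Otherwise it *fails*, and the seat loses its bond.
> 4. **Publish.** At the end of step $t+R$, publish the block and keep the fee $f$. Pay $b_k$ for each passed draw of stage $k$. If $t>R$, divide $1-f-Q$ equally among the roster. If $t\le R$, the step is *early*, and $1-f-Q$ goes to the finder.
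>
> If another block or the end of the run comes first, drop the kept task. Unearned prizes and lost bonds are destroyed. All other bonds are returned.

Early steps need their own rule because, just after a new block, the later stages of an audit cannot yet be under way.

### B. Withholding Leads to Failed Audits

Fix a period, and condition on everything before it and on its roster. Suppose that the roster has $h\ge1$ honest seats and $s\ge1$ coalition seats. Put
$$N=h+s,\qquad z=s/N,\qquad \gamma=1-(1-p)^h .$$

Let $w_t$ be the probability that step $t$ is a search step in which the coalition holds a winning task and reports no full proof.

Let $F_{t,k}$ be the event that step $t$ is stage $k$ of the audit, that exactly one draw of stages $1,\dots,k$ is a coalition seat, and that this draw belongs to stage $k$ and fails. The events $F_{t,k}$ are pairwise disjoint.

**Lemma 4.** *For every strategy, every $k\le R$ and every $t>k$,*
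$$\Pr[F_{t,k}]\ge q(1-z)^{qk}\,w_t .$$

*Proof.* Consider an *idle experiment*, in which the coalition's seats receive fresh tasks in every step and the pool never publishes. The rest of the network runs as usual. Let $G$ be the event that the period is still running at step $t$, the coalition reports no full proof in steps $1,\dots,t$, and one of its tasks in step $t$ wins.

Let $g=\Pr[G]$. For a coalition seat $i$ on the roster, let $g_i$ be the probability of $G$ given that its task for step $t$ wins. The union bound gives $g\le p\sum_ig_i$.

In the real period, sample the honest seats' fresh tasks and all the draws in advance. These are independent of the coalition's fresh tasks, its random choices and the randomness of the rest of the network. If no honest task wins before step $t$, the real period agrees with the idle experiment through step $t$, for as long as the coalition reports no full proof. Thus
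$$w_t=(1-\gamma)^{t-1}g .$$

Now let $C_i$ be the following event. The first honest win occurs in step $t-k$, and the only coalition draw in stages $1,\dots,k$ is a single draw of seat $i$ in stage $k$. These events are disjoint, and
$$\Pr[C_i]=(1-\gamma)^{t-k-1}\gamma\cdot\frac qN(1-z)^{qk-1}.$$

Given $C_i$, a coalition that reports no full proof sees only fresh tasks until step $t$. In that step seat $i$ receives the kept task. This is a winning task with a random label that the coalition has never seen. Its view is therefore distributed as in the idle experiment, conditioned on a win for seat $i$ in step $t$. If $G$ occurs in this view, the draw fails. Hence
$$\Pr[F_{t,k}]\ge\sum_i\Pr[C_i]\,g_i\ge\frac{\gamma}{(1-\gamma)^k}\cdot\frac{q(1-z)^{qk-1}}{Np}\,w_t .$$
Finally, $\gamma/(1-\gamma)^k\ge(1-p)^{-h}-1\ge hp=(1-z)Np$. ∎

The lemma uses only the coalition's first sight of a task. It therefore holds even though colluding seats recognize every later copy.

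### C. Deterrence

Let $D\le W_S$ be the expected number of search steps, over the whole run, in which the coalition reports a full proof.

**Theorem 5.** *Let $\alpha\le1/2$ and $Q\le1-\alpha$. Suppose that*
$$z+(1-z)f+q\sum_{k=1}^R(1-z)^{qk}(b_k+d)\ge\alpha\qquad\text{for all }0<z<\alpha.\tag{4}$$
*Then every coalition, with every strategy, has*
$$P_S\le W_S-\alpha\,(W_S-D).\tag{5}$$

In words, each undelivered block costs the coalition at least $\alpha$.

*Proof.* It suffices to prove (5) for one period, conditioned as above, and to sum over the periods. If $s=0$ there is nothing to prove. If $h=0$, only the first two cases below arise.

Let $u_t$ be the probability that step $t$ is a search step. Let $\sigma_t$ be the probability that it is a search step and the coalition reports a full proof in it. With $\pi=1-(1-p)^s\le sp$, we have
$$\sigma_t+w_t=\pi u_t .$$
The period contributes $\sum_t\sigma_t$ to $D$, and at least $sp\sum_tu_t$ to $W_S$.

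The coalition's *nominal pay* is what it would receive if the kept block were published and all its draws passed. Its net pay is never larger. On $F_{t,k}$, its net pay is smaller by at least $b_k+d$, whether or not the block is published.

Let $M_t$ be the expected nominal pay from a block kept in step $t$. A block is kept in that step with probability at most $\sigma_t+\gamma u_t$. We bound $M_t-\alpha\sigma_t$ in three cases, using $z\gamma\le zhp=(1-z)sp$.

*Case 1: $t\le R$.* Here $M_t\le(1-Q)\sigma_t+zQ(\sigma_t+\gamma u_t)$. Since $1-Q-\alpha\ge0$ and $\sigma_t\le spu_t$,
$$M_t-\alpha\sigma_t\le(1-Q-\alpha+zQ)\sigma_t+(1-z)Q\,spu_t\le(1-\alpha)spu_t .$$

*Case 2: $t>R$ and $z\ge\alpha$.* Here $M_t\le z(\sigma_t+\gamma u_t)$, so
$$M_t-\alpha\sigma_t\le(z-\alpha)\sigma_t+(1-z)spu_t\le(1-\alpha)spu_t .$$

*Case 3: $t>R$ and $z<\alpha$.* Now $s<h$. The ratio $(1-(1-p)^j)/j$ decreases in $j$, so $z\gamma\le(1-z)\pi$. From $M_t\le z(1-f)(\sigma_t+\gamma u_t)$ and $\sigma_t=\pi u_t-w_t$ we get
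$$\begin{aligned}
M_t-\alpha\sigma_t&\le(1-f-\alpha)\pi u_t+\big(\alpha-z(1-f)\big)w_t\\
&\le(1-\alpha)spu_t+\big(\alpha-z-(1-z)f\big)w_t .
\end{aligned}$$
The second line uses $w_t\le\pi u_t$. By (4) and Lemma 4, the last term is at most $\sum_k(b_k+d)\Pr[F_{t,k}]$.

The events $F_{t,k}$ are disjoint, so the expected net pay in the period is at most
$$\sum_tM_t-\sum_{t>R}\sum_k(b_k+d)\Pr[F_{t,k}]\le(1-\alpha)\,sp\sum_tu_t+\alpha\sum_t\sigma_t .$$
This gives (5). ∎

The proof charges at most one bond per period. A miner with many seats can therefore post a single bond for all of them.

### D. The Cost to Honest Members

Define the *overhead*
$$\varepsilon=(3R+1)mp+2R/L .$$
For fixed $R$, it vanishes in the small-miner limit.

**Lemma 6.** *Suppose that every block in the network is published within $R$ steps of being found, or never. Then Algorithm 1 offers terms*
$$\big(f+\varepsilon,\ d,\ V+\varepsilon+\lambda+2/n\big),$$
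*and $B\ge D+W_H-\varepsilon n\lambda$.*

*Proof.* Give each machine an independent coin of bias $p$ for each step. If the machine evaluates a new task in that step, the task wins when the coin is heads. Call heads in step $t$ of the run *isolated* if $R<t\le L-R$ and no other coin in the network is heads in steps $t-2R,\dots,t+R$. Each machine has at most $\varepsilon\lambda$ non-isolated heads in expectation.

*Published blocks.* Suppose that a roster seat has isolated heads in step $t$. Then no other block is published in steps $t-R,\dots,t+R$, and no audit is running in step $t$. So $t$ is a search step that is not early, and the block is published if it is reported. Counting the isolated heads of honest seats, and those that the coalition reports, gives
$$B\ge(1-\varepsilon)|H|\lambda+D-\varepsilon|S|\lambda\ge D+W_H-\varepsilon n\lambda .$$

*Mean.* An honest seat $i$ never loses its bond. The draws are independent of the coins, so each isolated honest block pays it at least $(1-f)/n$ in expectation. Hence $\mathbb EX_i\ge(1-\varepsilon)(1-f)(1-x)\lambda$.

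*Variance.* Let $Z_t$ be what seat $i$ would receive from a block kept in step $t$ of the run if that block were published, and let $Z_t=0$ if no block is kept. Then $0\le X_i\le\sum_tZ_t$.

Condition on the past, including all earlier draws and the current roster, whose size is $N\ge n/2$. A block is kept with probability at most $Np$, and $i$ is its finder with probability at most $p$. So the conditional mean of $Z_t$ is at most $p$.

In an early step, $Z_t\le1$, so its conditional second moment is at most $p$. In any other step, the pay from a kept block has mean at most $1/N$ and variance at most $V/N$. The conditional second moment is then at most $p(V+1/N)$.

The expected number of early steps is at most $R(1+mpL)\le\varepsilon L$. The cross terms $\mathbb E[Z_tZ_{t'}]$ are at most $p^2$ each. Therefore
$$\mathbb EX_i^2\le\lambda(V+2/n+\varepsilon)+\lambda^2 .\qquad∎$$

Under the hypotheses of Theorem 5, equations (1) and (5) and Lemma 6 give
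$$\Gamma_\alpha\le\alpha\,\varepsilon\, n\lambda .\tag{6}$$
Thus $\alpha$ is tolerable on terms $(f,d,V)$.

## VII. Choosing the Audits

### A. One-Step Audits

A delay of a single step already gives the optimal exponents.

**Corollary 7.** *Let $\alpha=1/q$ for an integer $q\ge2$. With $R=1$, the size $\alpha$ is tolerable on terms $(0,\alpha^2,0)$, and also on terms $(0,0,\alpha^3)$.*

*Proof.* Take $b_1+d=\alpha^2$. The left side of (4) is
$$z+\alpha(1-z)^q\ge z+\alpha(1-qz)=\alpha .$$
Also $Q\le\alpha\le1-\alpha$. Choosing $b_1=0$ gives the first terms. Choosing $d=0$ gives $V=q\alpha^4=\alpha^3$. ∎

### B. Long Audits

Better constants come from testing one seat at a time, with geometrically decreasing prizes.

*Proof of the second half of Theorem 1.* If $d=v=0$, then $a=f$, and (4) holds for $\alpha=f$ with no prizes. Otherwise let $y>0$ minimize
$$\varphi(u)=u+\frac du+\sqrt{\frac v{2u}},$$
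so that $a=f+\varphi(y)$. Take
$$q=1,\qquad c=\sqrt{2yv},\qquad b_k=\frac{c}{(1+y)^k}.$$

*The prizes are affordable.* We have $V\le c^2/(2y)=v$ and $Q\le c/y=2\sqrt{v/(2y)}$. The equation $\varphi'(y)=0$ implies $y\ge\frac12\sqrt{v/(2y)}$, so $a-f\ge\frac32\sqrt{v/(2y)}$. Therefore $f+Q\le4a/3\le1-a$, since $a\le3/7$.

*The prizes deter.* Let
$$\psi(u)=u+\frac du+\frac{c}{u+y}.$$
This function is convex, with $\psi(y)=\varphi(y)$ and $\psi'(y)=\varphi'(y)=0$. Hence $f+\psi(u)\ge a$ for all $u>0$.

If $0\le\rho\le1/(1+u)$, Bernoulli's inequality gives $(1-\rho^R)/u\ge1/(u+1/R)$. Apply this with $(\rho,u)=(1-z,\,z)$ and with $(\rho,u)=\big(\frac{1-z}{1+y},\,z+y\big)$. Summing the two geometric series gives
$$\sum_{k=1}^R(1-z)^k(d+b_k)\ge(1-z)\Big(\frac d{z+1/R}+\frac c{z+1/R+y}\Big).$$
Using $f+\psi(z+1/R)\ge a$, the left side of (4) is at least
$$z+(1-z)\Big(a-z-\frac1R\Big)\ge a-az+z^2-\frac1R\ge a-\frac{a^2}4-\frac1R .$$
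So $a-a^2/4-1/R$ is tolerable for every sufficiently large fixed $R$. ∎

### C. Numerical Values

The table evaluates our bounds in the small-miner limit, for a fee-free pool and an attacker with 20% of the network.

| Pool | Variance $v$, with no bond | Bond $d$, with $v=0$ |
|---|---|---|
| Any passive pool | at least 0.04 | no bond suffices |
| One-step audit | 0.008 | 0.04 |
| Long audit | 0.0028 | 0.0112 |
| Any pool | at least 0.0011 | at least 0.01 |

The best passive pool smooths income no better than a closed pool of 25 equal members. One-step audits raise this number to 125, and long audits to about 350. With a bond of 1.12% of a block reward, there is no such ceiling.

## VIII. The Pool Game

### A. No-Pool-Attacks

Suppose that the machines are divided among solo miners and any number of pools. Every pool runs Algorithm 1 with $f=0$ and with common parameters that satisfy Theorem 5. As in [1], revenue is normalized by the total: a player's revenue is its expected income divided by the expected number of published blocks.

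**Corollary 8.** *Let $\varepsilon<1/3$, and suppose that nobody else attacks. A pool, or a group of pools, with at most $\alpha m$ machines cannot raise its revenue by a factor greater than $1/(1-3\varepsilon)$ by infiltrating other pools.*

*Proof.* Let the player have $\beta m$ machines, where $\beta\le\alpha$, and let $M=m\lambda$. If it does not attack, all its isolated heads become blocks, so its revenue is at least $(1-\varepsilon)\beta$.

Now let it deviate. Let $W$ and $D$ be the sums of its work and of its expected reports over all victims. Let $O\le\beta M-W$ be the expected number of blocks that it publishes for itself. Put $U=\beta M-O-D$, so that $W-D\le U\le M/2$.

Theorem 5 applies to each victim, with the other pools regarded as part of the rest of the network. The player's income is thus at most
$$O+D+(1-\alpha)(W-D)\le\beta M-\alpha U\le\beta(M-U).$$
Counting isolated heads as in Lemma 6, the expected number of published blocks is at least
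$$O+D+(1-\beta)M-\varepsilon M=M-U-\varepsilon M\ge(1-2\varepsilon)(M-U).$$
Its revenue is therefore at most $\beta/(1-2\varepsilon)$. ∎

No-pool-attacks is thus an equilibrium up to a vanishing overhead. It relies on no retaliation, and no pool needs to know who is attacking it.

### B. Paying Only After an Attack

The variance in Theorem 3 is the variance during an attack. A pool need not impose it before an attack occurs.

Let $\alpha=1/q$ with $q\ge2$, and let $R=1$. A *dormant* pool has no fee and no bond. It runs Algorithm 1 with $b_1=0$ until some draw fails. From the next period on, it uses $b_1=\alpha^2$.

**Corollary 9.** *The dormant pool offers terms $(o(1),0,\alpha^3+o(1))$. If all seats are honest, each has variance $o(\lambda)$. Every coalition has*
$$\Gamma_\alpha\le\alpha\varepsilon n\lambda+\alpha^2 .$$

*Proof.* The proof of Lemma 6 allows the prizes to depend on earlier periods, with $V$ replaced by the largest value used. This gives the first two claims.

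Periods after the switch satisfy (5), by the calculation in Corollary 7. A period before the switch would satisfy (5) if its first failure were fined $\alpha^2$. Without the fine, it satisfies (5) up to an added $\alpha^2$ times the probability of a failure in that period. At most one period before the switch contains a failure, so these terms total at most $\alpha^2$. Conclude as in (6). ∎

Until someone fails an audit, this pool divides every block equally, apart from the rare early ones. For this it concedes $\alpha^2$ of one block reward over the entire run.

## IX. Discussion

### A. The Future of Open Pools

In our model, profitable withholding need not make pools close or shrink. A miner that can post about $\alpha^2/4$ of a block reward can be insured almost perfectly by an open pool. A small miner that posts nothing and pays no fee can be promised as much as a closed pool of $\Theta(1/\alpha^3)$ members offers, and no more.

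Theorem 3 also shows why proposals to hide full proofs from miners alter the proof of work. While the miner sees the results of its own evaluations, no cryptography built around them removes the tradeoff.

### B. Collective Punishment

A pool might threaten to cut everyone's pay when it detects an attack. Definition 1 limits this, because such a threat gives saboteurs leverage. Suppose that we weaken the guarantee on the mean to $\mathbb EX_i\ge(1-f-Kx)\lambda$ for a constant $K\ge1$. The proof of Theorem 3 goes through with the term $x$ replaced by $Kx$. In particular, the tolerance on terms $(0,0,0)$ remains zero.

### C. Practical Limits

We have not implemented the protocol. With steps of a quarter of a second, a one-step audit exposes about $0.04\%$ of a Bitcoin pool's blocks to a competing block. Long audits cost proportionally more, so their better constants require very short steps.

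The protocol needs miners that scan an assigned range completely and on time, and headers that do not reveal when a task was first issued. It does not apply to miners that build their own block templates. We also assume that honest machines never fail. With faulty machines, prizes are safer than bonds, and a dormant pool would soon switch.

Finally, we deter attacks made for profit. A saboteur that accepts a loss can still dilute a pool's revenue.

## X. Related Work

### A. The Block Withholding Attack

Rosenfeld [3] described the attack, and Courtois and Bahack [4] noticed that it can be profitable. Eyal [1] and Luu et al. [5] analyzed the resulting games. Alkalay-Houlihan and Shah [7] and Wang and Chen [8] bounded the price of anarchy for two pools. Kwon et al. [6] strengthened the attack by releasing withheld proofs late, which Algorithm 1 refuses to accept.

### B. Reward Rules and Fees

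Bag and Sakurai [9] studied a special reward for the finder of a block. The closest positive result is that of Chen et al. [11], who proved that a finder's bonus equal to the largest pool's share makes no-pool-attacks an equilibrium. Doger and Ulukus [12] showed that attacking a pay-per-share pool is profitable roughly when the attacker's size exceeds the fee. Proposition 2 shows that both thresholds are optimal among passive pools. Theorem 1 shows that the first is not optimal in general.

The tension between incentives and insurance is classical [17]. The Cauchy–Schwarz steps in our bounds follow the Hammersley–Chapman–Robbins argument [20]. Chen, Papadimitriou and Roughgarden [18] prove a different impossibility for risk-averse miners, which concerns the blockchain's own allocation rule.

### C. Audits

Testing a worker on a known solution is an old idea. It appears in the ringers of Golle and Mironov [14] and in Rosenfeld's pop quiz [3], which Eyal also discusses. Fines and rewards for checked computation appear in [15], and prizes for planted tests appear in [16]. We claim no novelty for these ingredients. Our contribution is the analysis of audits by an unpublished block against colluding identities, the choice of prizes, and the nearly matching bound for all protocols.

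### D. Changing the Proof of Work

Oblivious shares [3] and related schemes [10] stop a miner from recognizing a full proof. Lerner's auditable proof of work [13] lets miners recheck one another's ranges while mining. Full deployment of either approach requires a change to the consensus rules, which puts it outside our model.

## XI. Conclusion

We asked what an open pool of small miners must give up to deter block withholding on an unchanged blockchain. In the task model, an attacker of size $\alpha$ forces a fee of order $\alpha$, a bond of order $\alpha^2$, or a relative variance of order $\alpha^3$. Any one of these suffices for a pool that tests its members with its own unpublished blocks, and the variance need not be imposed until somebody attacks.

The leading constants for the fee and the bond are exact. The constant for the variance lies between $4/27$ and $8/27$, and we leave its value open.
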